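# Goal-oriented Transmission Scheduling over Independent Fading Channels: An Asymptotic Approximation Scheme for Any Number of Devices and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler observes the fading states of all links between $N$ devices and $M$ channels and matches devices to channels. It seeks to minimize a sum of costs of the age of information (AoI). We show that this problem can be solved almost optimally in polynomial time when the ages are large. The links must fade independently of each other and over time, and every nonzero success probability must be at least $p$. The link statistics are otherwise arbitrary. For costs of fixed polynomial growth, our policy has average cost at most $1+\varepsilon$ times that of any scheduler whose ages are increased by $K=\tilde O(p^{-1}\varepsilon^{-3})$ slots. The constant $K$ is independent of $N$, $M$ and the fading distributions. For equal power costs and fixed $p$, the approximation ratio is therefore $1+\tilde O((M/N)^{1/4})$. We prove a similar bound for the discounted problem, with an additional start-up term. For slowly growing exponential costs, which arise in remote estimation, we prove one in which the ages are also stretched by $1+\varepsilon$. The proofs show that every scheduler can be imitated, at these losses, by independent devices that share one family of convex constraints per channel.

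## I. Introduction

In goal-oriented communications, a transmission is judged by its effect on an application. For many monitoring and control tasks, this effect is a function of the AoI. When devices outnumber channels, the scheduler must weigh the urgency of each device against the present quality of each of its links.

### A. Structure-guided Scheduling

Chen and Liu [1] formulate this problem as a Markov decision process (MDP) whose state consists of $N$ ages and an $N\times M$ channel matrix. Dynamic programming is out of reach even for ten devices. Building on [2], they study monotonicity and large-AoI convexity of the optimal solution and use these properties to guide deep reinforcement learning. Their method handles forty devices, but its distance from the optimum is unknown. This leaves a basic question: does the problem have enough structure at large AoI to admit a scheduler that is both scalable and provably near-optimal?

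### B. Policies with Performance Guarantees

For linear costs, constant factors are known. Kadota et al. [3] obtain a factor of two on one channel whose state is not observed. For observed ON/OFF links, Talak et al. [4] prove a factor of four for an age-based policy. Their peak-age results also yield a factor of two for a stationary policy. Index policies based on Whittle's relaxation [5] cover nonlinear costs [6], [7].

Asymptotic optimality is known in particular limits. In [8]–[10], the number of interchangeable channels grows in proportion to the number of devices. Jiang [11] treats one unobserved channel and finitely many device classes. The related data broadcast problem, with reliable identical channels, has an approximation scheme [12].

To our knowledge, no guarantee tending to one was known for observed fading with arbitrary link statistics, even for one channel and linear costs. Whittle's relaxation cannot certify such a guarantee, because it remains loose by a constant factor (Example 2).

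### C. Contributions

We assume independent fading and nonzero success probabilities of at least $p$.

1. We give an asymptotic approximation scheme for the average cost under costs of polynomial growth (Theorem 1). Its additive loss in age does not depend on the size of the system.
2. We extend it to slowly growing exponential costs, with a stretch of the ages (Theorem 2). We also extend it to the discounted problem of [1] under polynomial growth, with a start-up term (Theorem 3).
3. We identify the structure behind these results. Every policy can be converted into a solution of a small linear program (LP), and every solution can be executed with exactly independent device states. For strictly increasing costs, the optimal solution is monotone in age and in channel quality.

Two existing ideas are used. The first is Border's characterization of single-item allocation rules [13]–[15], whose majorization form appears in [16]. The second is to let real arms follow independent virtual arms, as Hong et al. [17] do for restless bandits. The new steps are a change of time that makes a Poisson form of Border's condition valid for arbitrary schedulers, and a Poisson number of selection rounds that keeps the devices independent under contention.

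**Outline:** Section II gives the model and Section III the main results. Section IV derives the structural properties and the LP. Section V presents the algorithm, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

### A. Communication Model

There are $N$ devices and $M<N$ channels. In slot $t$, link $(n,m)$ has a state $g_{n,m,t}\in\{1,\dots,\bar g\}$, which equals $i$ with probability $q^i_{n,m}$. These states are independent over $n$, $m$ and $t$.

After observing them, the scheduler assigns each channel to one device, with at most one channel per device. A transmission in state $i$ succeeds independently with probability $p^i_{n,m}$, and the scheduler sees the outcome. All probabilities are known, and
$$p^i_{n,m}\in\{0\}\cup[p,1].$$

Let $\mathcal E_{n,m}$ be the set of triples $e=(n,m,i)$ with $q_e=q^i_{n,m}>0$ and $p_e=p^i_{n,m}>0$. Put
$$\mathcal E_n=\bigcup_m\mathcal E_{n,m},\qquad \omega_n=\sum_{e\in\mathcal E_n}q_e,\qquad \omega=\min\{1,\omega_1,\dots,\omega_N\}.$$
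We assume $\omega>0$, so that every device can be reached.

### B. Goal-oriented Performance Metric

The AoI satisfies $\delta_{n,t+1}=1$ if device $n$ delivers a packet in slot $t$, and $\delta_{n,t+1}=\delta_{n,t}+1$ otherwise. Device $n$ has a nondecreasing cost $c_n:[1,\infty)\to(0,\infty)$, extended by $c_n(1)$ below $1$. The costs have **degree $k$** if
$$c_n(\lambda x)\le\lambda^kc_n(x)\qquad\text{for all }n\text{ and all }x,\lambda\ge1.$$
They have **exponential type $(\kappa,a)$**, where $\kappa\ge1$ and $a\ge 0$, if for all $n$ and $x,y\ge1$,
$$1\le c_n(x)\le\kappa e^{ax},\qquad c_n(x+y)\le\kappa\,c_n(x)c_n(y).\tag{1}$$

**Example 1 (Remote state estimation).** In [1], the cost of a plant is $c(x)=\operatorname{Tr}h^{\lceil x\rceil}(\bar{\mathbf P})$, where $h(\mathbf X)=\mathbf A\mathbf X\mathbf A^\top+\mathbf W$. Suppose that $\bar{\mathbf P}\succ0$, and choose units so that $c\ge1$. For integers $x,y\ge1$,
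$$c(x+y)\le\|\mathbf A^y\|^2c(x)+c(y),\qquad \|\mathbf A^y\|^2\le c(y)/\lambda_{\min}(\bar{\mathbf P}).$$
Hence (1) holds with some $\kappa$ whenever $a>0$ and $e^{a/2}$ exceeds the spectral radius of $\mathbf A$.

## III. Goal-oriented Transmission Scheduling

### A. Problem Formulation

Policies may be randomized and may use the entire history.

**Problem 1 (Average cost).** Starting with all ages equal to one, minimize
$$J^\pi(c)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_n\mathbb E^\pi c_n(\delta_{n,t}).$$

**Problem 2 (Discounted cost).** Starting from given ages $\boldsymbol\delta$, minimize
$$\upsilon^\pi(\boldsymbol\delta;c)=\sum_{t\ge1}\gamma^{t-1}\sum_n\mathbb E^\pi c_n(\delta_{n,t}),\qquad 0<\gamma<1.$$

The infima are $J^*(c)$ and $\upsilon^*(\boldsymbol\delta;c)$. We write $c(\cdot+K)$ for the costs $x\mapsto c_n(x+K)$, and similarly for other changes of argument.

A policy is **efficient** if its set-up time and its time per slot are polynomial in the input length, $1/\varepsilon$ and $1/p$. A draw from a standard distribution counts as one step. The polynomially many cost coefficients of our LPs count as part of the input. It suffices to know them within a factor $1+\varepsilon$, which for degree $k$ takes polynomially many evaluations of the $c_n$. Below, $C$ denotes absolute constants and $C_k$ constants depending only on $k$.

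### B. Main Results

**Theorem 1 (Polynomial costs).** Let the costs have degree $k$, let $0<\varepsilon<1$, and put
$$K=C_k\,p^{-1}\varepsilon^{-3}\ln^2\frac2{p\varepsilon}.$$
There is an efficient policy $\pi$ with
$$J^\pi(c)\le(1+\varepsilon)\,J^*\big(c(\cdot+K)\big).$$

**Corollary 1.** Let $c_n(x)=\alpha_nx^k$, with $k\ge1$ and $\sum_n\alpha_n=1$. Then
$$J^\pi(c)^{1/k}\le(1+\varepsilon)\big(J^*(c)^{1/k}+K\big).$$
For equal weights and fixed $k$ and $p$, an efficient policy has approximation ratio
$$1+O\big((M/N)^{1/4}\ln^2(2N/M)\big),$$
uniformly over the fading distributions.

**Theorem 2 (Slowly growing exponential costs).** Let the costs have exponential type $(\kappa,a)$ and let $0<\varepsilon<1$. Suppose that a finite bound $\bar J\ge J^*(c((1+\varepsilon)\,\cdot))$ is given. Put
$$\Gamma=\ln\frac{2N\kappa\bar J}{p\,\omega\,\varepsilon},\qquad K=C\,p^{-1}\varepsilon^{-3}\Gamma^2 .$$
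If $a\le p\varepsilon^4/(C\Gamma)$, there is an efficient policy $\pi$ with
$$J^\pi(c)\le(1+\varepsilon)\,J^*\big(c((1+\varepsilon)\cdot+K)\big).$$

To interpret the condition, note that the mean age is always at least $N/(2M)$, so $a=O(M/N)$ is the natural scale for unstable plants. Fix $p$ and $\varepsilon$, and suppose that $\kappa$, $\bar J$ and $1/\omega$ are polynomial in $N$. On this scale, the condition holds and $aK\to0$ once $N/M$ grows faster than $\ln^2N$.

**Theorem 3 (Discounted cost).** Let the costs have degree $k$, let $0<\varepsilon<1$, and put
$$K=C_k\,p^{-1}\varepsilon^{-5}\ln^2\frac2{\varepsilon(1-\gamma)}.$$
For every $\boldsymbol\delta$ there is a policy $\pi$ with
$$\upsilon^\pi(\boldsymbol\delta;c)\le(1+\varepsilon)\,\upsilon^*\big(\boldsymbol\delta;c(\cdot+K)\big)+K\sum_nc_n(\delta_n+K).$$
It is efficient up to a factor polynomial in $1/(1-\gamma)$.

*Proofs:* See Appendices E, F and G. ∎

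## IV. Structural Properties of Scheduling Policies

From now on, $\varepsilon\le1/100$ and $1/\varepsilon$ is an integer. The theorems will follow by rescaling $\varepsilon$. For an integer $\Lambda\ge1$ chosen later, put
$$B=\Lambda/\varepsilon^2,\qquad \eta=\varepsilon^3/\Lambda,\qquad \eta_n=\min(\eta,\omega_n),\qquad \beta=1-7\varepsilon .$$

A **bid** of device $n$ is a vector $x\in[0,1]^{\mathcal E_n}$. For $e=(n,m,i)$, the entry $x_e$ is the probability that the device gets channel $m$ given that this link is in state $i$. Define the attempt rate, the delivery rate and the load on channel $m$ by
$$r_n(x)=\sum_{e\in\mathcal E_n}q_ex_e,\qquad s_n(x)=\sum_{e\in\mathcal E_n}q_ep_ex_e,\qquad L_{n,m}(x,\theta)=\sum_{e\in\mathcal E_{n,m}}q_e(x_e-\theta)^+ .$$
The **small bids** form the convex set $\mathcal X_n=\{x:r_n(x)\le\eta_n\}$. For $\theta\in[0,1]$, let
$$b(\theta)=1-\theta+\theta\ln\theta=\sup_{u\ge0}\,(1-e^{-u}-\theta u).$$

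### A. Contention for a Channel

Fix any policy, and condition on its history before the channel states of slot $t$ are revealed. Its conditional assignment probabilities define bids $x_{n,t}$. Write $r_{n,t}=r_n(x_{n,t})\le1$.

**Lemma 1 (Contention inequality).** For all $m$ and $\theta\in[0,1]$,
$$\sum_nL_{n,m}(x_{n,t},\theta+r_{n,t})\le b(\theta).$$

*Proof:* Let $S_n=\{e\in\mathcal E_{n,m}:x_e>\theta+r_{n,t}\}$. Put $u_n=\sum_{S_n}q_e$, $y_n=\sum_{S_n}q_ex_e$ and $u=\sum_nu_n$. Since $y_n\le r_{n,t}$, the left side is at most $\sum_ny_n(1-u_n)-\theta u$.

Mark each device with $u_n>0$, independently of everything else, with probability $(1-e^{-u_n})/u_n\ge1-u_n$. Channel $m$ goes to a marked device whose state lies in its set $S_n$ with probability at least $\sum_ny_n(1-u_n)$. Such a device exists with probability exactly $1-e^{-u}$. So the left side is at most $1-e^{-u}-\theta u\le b(\theta)$. ∎

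**Example 2 (An average budget is not enough).** Take one channel and linear costs. Let each link be ON and reliable with probability $1/N$, and OFF otherwise. A budget of one transmission per slot on average lets every device transmit whenever it is ON. This gives mean age $N$.

For a real policy of finite cost, let $S_d$ be the long-run fraction of devices with age at least $d$, along a convergent subsequence. By concavity, $N(S_d-S_{d+1})\le f(S_d)$, where $f(s)=1-(1-1/N)^{Ns}$. Since $s/f(s)$ is increasing, the mean age is at least
$$\sum_dS_d\ge N\int_0^1\frac{s\,ds}{f(s)}=(1.2775\ldots+o(1))\,N .$$
The same effect gives a gap in Whittle's relaxation for a reward problem in [18].

### B. Expansion of Time

An arbitrary policy may use large bids, as round robin does. We make them small by letting each device run on its own clock. Put $w_{n,t}=\max(1,r_{n,t}/\eta)$, so that $x_{n,t}/w_{n,t}\in\mathcal X_n$.

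**Lemma 2 (Slot expansion).** For each device $n$, slot $t$ can be replaced by a real interval during which the bid is $x_{n,t}/w_{n,t}$. A delivery in that slot is placed at the end of the interval. This can be done so that the following hold.

(a) Given the past, the interval has mean length $w_{n,t}$, and the delivery intensity during it is $s_n(x_{n,t}/w_{n,t})$.

(b) Consider $\tau$ consecutive slots, beginning at a stopping time, with no delivery except possibly in the last. Their expanded length is at most $\tau+H/(p\eta)$. Here $\mathbb P(H>h)\le e^{-h}$ given the history before the first slot.

(c) For all $t$, $m$ and $\theta\in[0,1]$,
$$\sum_nw_{n,t}\,L_{n,m}(x_{n,t}/w_{n,t},\theta)\le b(\theta)+\varepsilon^2/4 .$$

*Proof:* See Appendix A. ∎

### C. A Linear Program

Device $n$ uses **frames** of $F_n=B\lfloor\eta/\eta_n\rfloor$ slots. Thus $\varepsilon/2\le F_n\eta_n\le\varepsilon$. Put $\sigma_n(x)=\beta F_ns_n(x)$, and let $\bar x_n$ maximize $\sigma_n$ on $\mathcal X_n$. Testing the constant bid $\eta_n/\omega_n$ gives
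$$p\varepsilon/4\le\bar\sigma_n:=\sigma_n(\bar x_n)\le\varepsilon.\tag{2}$$

The device keeps a counter $d\ge1$ and bids $x_{n,d}\in\mathcal X_n$ throughout a frame. The counter then returns to $1$ with probability $\sigma_n(x_{n,d})$ and otherwise increases by one. Let $D=1+\lceil8N/p\rceil$, and fix $x_{n,d}=\bar x_n$ for $d\ge D$.

Let $\mu_{n,d}$ be the stationary law of the counter, with all values $d\ge D$ merged into $D$. The corresponding costs are
$$C_{n,d}=c_n((d+1)F_n)\quad(d<D),\qquad C_{n,D}=\sum_{j\ge0}\bar\sigma_n(1-\bar\sigma_n)^jc_n((D+j+1)F_n).$$
With $\Theta=\{0,\varepsilon^2,2\varepsilon^2,\dots,1\}$, define
$$J_{\rm LP}=\min\sum_nV_n,\qquad V_n=\sum_{d=1}^D\mu_{n,d}C_{n,d},\tag{3}$$
over probability vectors $\mu_n$ and bids as above, subject to
$$\mu_{n,d}\big(1-\sigma_n(x_{n,d})\big)=\begin{cases}\mu_{n,d+1},&d<D-1,\\ \bar\sigma_n\mu_{n,D},&d=D-1,\end{cases}\tag{4}$$
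$$\sum_n\sum_{d=1}^D\mu_{n,d}\,L_{n,m}(x_{n,d},\theta)\le b(\theta)+\varepsilon^2\qquad(\text{all }m,\ \theta\in\Theta).\tag{5}$$
In the variables $\mu_{n,d}$ and $z_{n,d}=\mu_{n,d}x_{n,d}$, this is an LP of polynomial size, because $\mu(x_e-\theta)^+=(z_e-\theta\mu)^+$. The case $\theta=0$ of (5) is essentially Whittle's average budget.

**Proposition 1 (Every policy yields an LP solution).** Let $K_0=\Lambda/(p\eta)$, and let $Y$ be exponential with mean $1/(p\eta)$. Put
$$\tilde c_n(x)=c_n((1+9\varepsilon)x+2K_0),\qquad R_n=\mathbb E\big[(2Y/\varepsilon)\,c_n(3Y/\varepsilon)\,\mathbf 1\{Y>K_0\}\big].$$
For arbitrary nondecreasing costs, the LP is feasible and
$$J_{\rm LP}\le(1+5\varepsilon)\Big(J^*(\tilde c)+\sum_nR_n\Big).$$

*Proof:* See Appendix B. The proof leaves a slack of $\varepsilon^2/4$ in (5), so the right sides may be rounded down to rationals. ∎

### D. Monotonicity of the Optimal Bids

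The optimal bids have the kind of monotonicity studied for optimal policies in [1], [2].

**Proposition 2 (Prices and monotonicity).** Suppose that the costs are strictly increasing and $J_{\rm LP}<\infty$. There are convex prices $\phi_m$, one per channel, and strictly increasing tables $h_n$ with $h_n(1)=0$, one per device, with the following properties. In every optimal solution, $x_{n,d}$ for $d<D$ maximizes
$$h_n(d+1)\,\sigma_n(x)-\sum_m\sum_{e\in\mathcal E_{n,m}}q_e\phi_m(x_e)\quad\text{over }x\in\mathcal X_n.\tag{6}$$
The probability $\sigma_n(x_{n,d})$ is nondecreasing in $d$. On each link, a state with a larger success probability has a bid at least as large.

*Proof:* See Appendix C. ∎

## V. Structure-guided Scheduling Algorithm

### A. Selection on One Channel

We use Border's theorem in the following form [13]. Suppose that agents have independent types from finite sets, type $e$ has probability $q_e$, and numbers $x_e\in[0,1]$ are given. There is a randomized rule that selects at most one agent, and selects an agent of type $e$ with conditional probability exactly $x_e$, if and only if
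$$\sum_n\sum_{e\in S_n}q_ex_e\le1-\prod_n\Big(1-\sum_{e\in S_n}q_e\Big)\tag{7}$$
for all sets $S_n$ of types of agent $n$. Such a rule can be computed and executed in polynomial time [14], [15].

Given bids $x_n$, call channel $m$ **regular** if
$$\sum_nL_{n,m}(x_n,\theta)\le(1+\varepsilon)b(\theta)+3\varepsilon^2\qquad\text{for all }\theta\in\Theta.$$

**Lemma 3.** On a regular channel, the bids $(1-4\varepsilon)x_n$ satisfy (7).

*Proof:* See Appendix D. ∎

A **round** is one use of the resulting rule on a fresh vector of link states. Each selection carries a flag that tells whether its transmission succeeds.

### B. Keeping the Devices Independent

A **plan** gives each device a frame length $F_n$, which is a multiple of $B$ with $F_n\eta_n\le\varepsilon$, and an independent random initial state. The state and the frame index determine a bid $x\in\mathcal X_n$. At the end of a frame, the state is updated according to whether the device **registers** a delivery.

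In the **nominal chain** of a device, registration has probability $\beta F_ns_n(x)$. The plan is **admissible** if the nominal chains satisfy $\sum_n\mathbb EL_{n,m}(x_n,\theta)\le b(\theta)+\varepsilon^2$ at all times, for all $m$ and $\theta\in\Theta$. A solution of the LP, started from its stationary laws, is an admissible plan.

**Algorithm 1.** Put $\alpha=(1-2\varepsilon)(1-4\varepsilon)$. In each block of $B$ slots, do the following.

1. For each channel, draw an independent Poisson number $\Pi_m$ with mean $(1-2\varepsilon)B$.
2. On a regular channel, run $\Pi_m$ rounds. Round $j\le B$ takes place in slot $j$ of the block. Further rounds are simulated with private randomness.
3. On an irregular channel, simulate for each $e$ an independent Poisson number of selections with mean $\alpha Bq_ex_e$, together with their flags.
4. A device selected on several channels in one slot transmits on one of them, and its other flags are simulated. Give unused channels to unused devices and ignore these outcomes.
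5. At the end of its frame, a device is eligible if it had exactly one selection in that frame and the flag was a success. An eligible device registers with probability $(\beta/\alpha)e^{\alpha F_nr_n(x)}$.

The probability in step 5 is at most $(1-7\varepsilon)e^\varepsilon/(1-6\varepsilon)\le1$.

A registration is **false** if its selection was simulated. Otherwise a packet was really delivered in that frame. A block is **faulty** if some channel is irregular or has $\Pi_m>B$. The **record** of a device consists of its initial state, its selection counts in each block by type and flag, and its coins in step 5.

**Lemma 4 (Exact decoupling).** Let the plan be admissible and put $\zeta=2\varepsilon^{-2}e^{-\Lambda}$.

(a) The records are independent, and each state follows its nominal chain.

(b) Given the whole record of a device, each of its registrations is false with probability at most $\zeta$.

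(c) Given the record of a device before a block, that block is faulty with probability at most $M\zeta$.

*Proof:* See Appendix D. ∎

It remains to limit the damage from false registrations. For Theorem 1 we reserve a fraction $\varepsilon$ of the slots for a memoryless backup rule. For Theorem 2 we restart at every faulty block. For Theorem 3, discounting makes a repair unnecessary.

## VI. Conclusion

Under independent fading, the multi-device multi-channel scheduling problem reduces at large AoI to one LP. For polynomial costs and the average criterion, the loss is a factor $1+\varepsilon$ and a number of slots independent of the system size. For strictly increasing costs, the optimal bids are characterized by one table per device and one convex price per channel.

The guarantees are asymptotic and the constants are large. They give no useful bound when optimal ages are only a few slots, as in the experiments of [1]. The arguments also do not cover correlated links or rapidly growing costs.

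## Appendix A: Proof of Lemma 2

Fix $n$ and drop it from the notation. The conditional delivery probability in slot $t$ is $s_t=s(x_t)\ge pr_t$. If $s_t=0$, give the slot length $1$ and put $H_t=0$.

Otherwise let $\lambda_t=-\ln(1-s_t)\in(0,\infty]$. Using extra randomness, construct a variable $E_t$ that is unit exponential given the past, such that a delivery occurs exactly when $E_t\le\lambda_t$. Put $H_t=\min(E_t,\lambda_t)$ and give the slot length $w_tH_t/s_t$. Since $H_t$ has conditional mean $s_t$, part (a) follows.

If $r_t\ge\eta$, this length is at most $H_t/(p\eta)$. If $r_t<\eta$, it is
$$H_t/s_t\le H_t+\lambda_t(1-s_t)/s_t\le H_t+1 .$$
Let $H$ be the sum of the $H_t$ up to the first delivery. Measured by this sum, deliveries have intensity one, so $\mathbb P(H>h)\le e^{-h}$. This proves (b).

For (c), note that $wL(x/w,\theta)=L(x,w\theta)$. If $\theta\ge\eta$, then $w\theta\ge\theta-\eta+r$, and Lemma 1 bounds the sum by $b(\theta-\eta)$. If $\theta<\eta$, the sum is at most $1=b(0)$, because the channel serves one device. Since $b$ is convex and decreasing, either bound is at most $b(\theta)+b(0)-b(\eta)$. Finally, $b(0)-b(\eta)=\eta\ln(e/\eta)\le\varepsilon^2/4$, because $\eta\le\varepsilon^3$. ∎

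## Appendix B: Proof of Proposition 1

Fix a policy $\pi$ and a horizon $T$. We drop the device index where possible and put $\ell=\beta F$.

**Step 1: Occupation measures.** Split slots $1,\dots,T$ into cycles, each ending with a delivery except possibly the last. Expand them by Lemma 2, and measure expanded time $u$ from the start of each cycle. Let $S(u)$ be the expected number of cycles longer than $u$. Let $x(u)$ be the bid of a cycle, taken as zero after its end. For $d\ge1$, put
$$\mu_d^T=\frac\ell TS((d-1)\ell),\qquad z_d^T=\frac1T\,\mathbb E\sum_{\rm cycles}\int_{(d-1)\ell}^{d\ell}x(u)\,du .$$
Convexity gives $z_d^T\in\mu_d^T\mathcal X$. By Lemma 2(a), the expected number of deliveries in the $d$th interval is $Ts(z_d^T)$. At most one cycle ends without a delivery. Therefore
$$0\le\mu_d^T-\mu_{d+1}^T-\ell s(z_d^T)\le\ell/T.\tag{8}$$
Jensen's inequality and Lemma 2(a), (c) give
$$\sum_n\sum_d\sum_{e\in\mathcal E_{n,m}}q_e\big(z^T_{n,d,e}-\theta\mu^T_{n,d}\big)^+\le b(\theta)+\varepsilon^2/4.\tag{9}$$
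Let $\bar w=T^{-1}\int S(u)\,du=T^{-1}\sum_t\mathbb Ew_t\in[1,1/\eta]$. The total mass $Z^T=\sum_d\mu_d^T$ satisfies $\bar w\le Z^T\le\bar w+\ell$.

**Step 2: Cost.** Since $S$ is nonincreasing,
$$\sum_d\mu_{d+3}^T\,c((d+1)F)\le\frac1T\int_0^\infty S(u)\,c(u/\beta)\,du.\tag{10}$$
Put $c_0=c(K_0/\beta)$ and $f(u)=(c(u/\beta)-c_0)^+$, which vanishes on $[0,K_0]$. Consider a cycle of $\tau$ slots and expanded length $U$. If $U\le K_0+(1+\varepsilon)\tau$, then
$$\int_0^Uf\le(1+\varepsilon)\sum_{j=1}^\tau f(K_0+(1+\varepsilon)j)\le(1+\varepsilon)\sum_{j=1}^\tau(\tilde c(j)-c_0),$$
where we used $(1+\varepsilon)/\beta\le1+9\varepsilon$.

Otherwise Lemma 2(b) shows that $Y'=H/(p\eta)$ exceeds $K_0+\varepsilon\tau$. Then $U\le\tau+Y'\le2Y'/\varepsilon$, and $\int_0^Uf\le(2Y'/\varepsilon)c(3Y'/\varepsilon)$. There are at most $T$ cycles, so those of this second kind contribute at most $TR_n$ in expectation.

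Let $\tilde J_n^T=T^{-1}\sum_t\mathbb E\tilde c(\delta_t)\ge c_0$. The ages in a cycle are $1,\dots,\tau$. Hence the right side of (10) is at most
$$\bar wc_0+(1+\varepsilon)(\tilde J_n^T-c_0)+R_n\le Z^T\big((1+\varepsilon)\tilde J_n^T+R_n\big).$$

**Step 3: Limit.** Divide the variables of each device by its $Z^T\ge1$. This preserves (9). Pass to a subsequence along which all these variables and all $\tilde J^T_n$ converge, the latter possibly to infinity. Call the limits $\mu_d$, $z_d$ and $\tilde J_n$, and put $\mu_\infty=1-\sum_d\mu_d$. Then $\sum_n\tilde J_n\le J^\pi(\tilde c)$, and (9) holds by Fatou's lemma. By (8),
$$\mu_{d+1}=\mu_d-\ell s(z_d)\ge(1-\bar\sigma)\mu_d\ge(1-\varepsilon)\mu_d.\tag{11}$$
In (10), cap $c((d+1)F)$ at a fixed index, pass to the limit, and then remove the cap. Using $\mu_d\le(1-\varepsilon)^{-3}\mu_{d+3}$, we obtain
$$\sum_d\mu_d\,c((d+1)F)+\mu_\infty c(\infty)\le(1+5\varepsilon)(\tilde J_n+R_n),\tag{12}$$
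with the convention $0\cdot\infty=0$.

**Step 4: Truncation.** Let $\nu_j=\mu_\infty+\sum_{d\ge D+j}\mu_d$. By (11), $\nu_j\ge(1-\bar\sigma)^j\nu_0$ and $\nu_0\ge\mu_D/\bar\sigma$. By the first inequality, the terms of (12) with $D\le d\le\infty$ sum to at least $\nu_0C_{n,D}$.

Keep $(\mu_d,z_d)$ for $d<D$, and give state $D$ the mass $\mu_D/\bar\sigma$ and the bid $\bar x$. This satisfies (4). Add $\nu_0-\mu_D/\bar\sigma$ times the probability solution of (4) that has zero bids below $D$. The total mass is now one. The reassigned mass $\nu_0$ costs at most $C_{n,D}$ per unit, so (12) bounds $V_n$.

The added mass cannot raise the load of the states below $D$, since it increases $\mu$ and leaves $z$ unchanged. In any probability solution of (4), we have $\mu_1\ge\dots\ge\mu_{D-1}\ge\bar\sigma\mu_D$. By (2), the states $D$ of all devices therefore add a load of at most
$$N\eta\cdot\frac{4}{(D-1)p\varepsilon}\le\varepsilon^2/2 .$$
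Thus (5) holds with $3\varepsilon^2/4$ in place of $\varepsilon^2$. Sum (12) over $n$ and take the infimum over $\pi$. ∎

## Appendix C: Proof of Proposition 2

Let $y_{m,\theta}\ge0$ be optimal multipliers for (5), and put $\phi_m(x)=\sum_\theta y_{m,\theta}(x-\theta)^+$. The Lagrangian separates over the devices. Each device solves an average-cost MDP on $\{1,\dots,D\}$ with stage cost $C_d+\Phi(x)$, where $\Phi$ is the price term in (6).

By (2), every stationary policy of this MDP is irreducible. So every optimal one attains the minimum at every state of the Bellman equation. With $h(1)=0$, that equation is
$$g+h(d)=C_d+\min_{x\in\mathcal X}\{\Phi(x)+(1-\sigma(x))h(d+1)\}\quad(d<D),$$
$$g+h(D)=C_D+\Phi(\bar x)+(1-\bar\sigma)h(D).$$
This gives (6). Since $C_d$ is strictly increasing and $\bar x$ is available at $D-1$, we have $h(D-1)<h(D)$. Backward induction gives $h(d)<h(d+1)$ for all $d<D$.

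For $d<d'<D$, adding the two optimality inequalities in (6) gives
$$\big(h(d'+1)-h(d+1)\big)\big(\sigma(x_{d'})-\sigma(x_d)\big)\ge0 .$$
The bid at $D$ maximizes $\sigma$, so $\sigma(x_d)$ is nondecreasing throughout.

Finally, let $u$ be a multiplier for $r(x)\le\eta_n$ in (6). Each $x_e$ maximizes $(\beta Fh(d+1)p_e-u)x-\phi_m(x)$ on $[0,1]$. The same exchange argument gives monotonicity in $p_e$. For $\bar x$, apply it to the maximization of $s$. ∎

## Appendix D: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Given sets $S_n\subseteq\mathcal E_{n,m}$, put $u=\sum_n\sum_{S_n}q_e$, $y=\sum_n\sum_{S_n}q_ex_e$ and $v=1-e^{-u}$. The right side of (7) is at least $v$.

Let $\theta$ be the largest point of $\Theta$ not exceeding $e^{-u}$. Then
$$\theta u+b(\theta)-v=e^{-u}-\theta+\theta\ln(\theta e^u)\le\varepsilon^2 .$$
By regularity,
$$y\le\theta u+\sum_nL_{n,m}(x_n,\theta)\le(1+\varepsilon)v+5\varepsilon^2 .$$
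If $v\ge2\varepsilon$, this gives $y\le(1+4\varepsilon)v$. Otherwise $y\le u\le v/(1-v)\le v/(1-2\varepsilon)$. In both cases $(1-4\varepsilon)y\le v$. ∎

*Proof of Lemma 4:* Condition on the past before a block. On a regular channel, the rounds are independent and their number is Poisson. By Poisson splitting, the numbers of successful and unsuccessful selections of each type $e$ are independent Poisson variables. Their means are $\alpha Bq_ex_ep_e$ and $\alpha Bq_ex_e(1-p_e)$. Step 3 gives the same law on an irregular channel, and different channels are independent.

The conditional law of the counts is thus a product over devices, and each factor depends only on that device's own state. By induction, the records are independent. A device is eligible with probability $\alpha F_ns_n(x)e^{-\alpha F_nr_n(x)}$, so it registers with probability $\beta F_ns_n(x)$. This proves (a).

Fix $n$, a block, a channel $m$ and $\theta\in\Theta$. The load $X$ of the other devices is independent of the record of $n$. It is a sum of independent variables in $[0,\eta]$ with mean at most $b'=b(\theta)+\varepsilon^2$. Hence $\mathbb Ee^{\varepsilon X/\eta}\le e^{\varepsilon(1+\varepsilon)b'/\eta}$, and
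$$\mathbb P\big(X>(1+\varepsilon)b'+\varepsilon^2\big)\le e^{-\varepsilon^3/\eta}=e^{-\Lambda}.$$
Device $n$ adds at most $\eta\le\varepsilon^3$. Given its record, the channel is therefore irregular with probability at most $|\Theta|e^{-\Lambda}$. The Poisson Chernoff bound gives
$$\mathbb P(\Pi_m\ge B)\le e^{B(2\varepsilon+\ln(1-2\varepsilon))}\le e^{-\Lambda}.$$
Since $|\Theta|+1\le2\varepsilon^{-2}$, a union bound over the channels proves (c).

For (b), the record identifies the block and channel of the single selection behind a registration. Suppose that this channel is regular. Given the past and the record, its other rounds number a Poisson variable of mean at most $(1-2\varepsilon)B$. The later part of the record gives no further information, by the product form above. The selection can be simulated only if there are at least $B$ other rounds, which has probability at most $e^{-\Lambda}$. Adding the probability of irregularity proves (b). ∎

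## Appendix E: Proof of Theorem 1 and Corollary 1

Take $\Lambda=\lceil C_k\ln(1/(p\varepsilon))\rceil$ with $C_k$ large, and solve the LP. Make every $(1/\varepsilon)$th slot a backup slot, and run Algorithm 1 on the remaining slots.

In a backup slot, each channel runs one round with the fixed bids $\hat x_n=\sum_d\mu_{n,d}x_{n,d}$. By (5) and convexity, all channels are regular for these bids. Summing (4) gives $\sigma_n(\hat x_n)=\mu_{n,1}$. So device $n$ is selected exactly once and succeeds with probability at least
$$(1-4\varepsilon)(1-\eta)s_n(\hat x_n)\ge\mu_{n,1}/F_n .$$
These events are independent over backup slots and independent of the main run. The age is thus at most $G/\varepsilon$, where $G$ is independent of the main run and is dominated by a geometric variable of mean $F_n/\mu_{n,1}$.

Each value of the counter has probability at most $\mu_{n,1}$. The counter therefore exceeds $1/(2\mu_{n,1})$ with probability at least $1/2$, and $V_n\ge\frac12c_n(F_n/(2\mu_{n,1}))$. The degree condition now gives
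$$\mathbb Ec_n(G/\varepsilon)\le C_k\varepsilon^{-k}V_n .$$

Suppose that the counter equals $d$ and that the latest registration is not false, or that there has been none. Then the age is at most $(d+1)F_n$ when only main slots are counted. Including backup slots, it is at most $(1+2\varepsilon)(d+1)F_n$. In a backup slot, we use the counter of the next main slot. By Lemma 4(a), (b),
$$\mathbb Ec_n(\delta_{n,t})\le\big((1+2\varepsilon)^k+C_k\varepsilon^{-k}\zeta\big)V_n\le(1+C_k\varepsilon)V_n .$$

In Proposition 1 we have $K_0=\Lambda^2/(p\varepsilon^3)$. The degree condition and the choice of $\Lambda$ give
$$R_n\le C_kK_0\,\varepsilon^{-k-1}e^{-\Lambda}c_n(K_0)\le\varepsilon c_n(K_0).$$
Thus $\sum_nR_n\le\varepsilon J^*(\tilde c)$. Also $\tilde c_n(x)\le(1+9\varepsilon)^kc_n(x+2K_0)$. Combining these bounds,
$$J^\pi(c)\le(1+C_k\varepsilon)J^*\big(c(\cdot+2K_0)\big).$$
Rescaling $\varepsilon$ proves Theorem 1.

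The first claim of Corollary 1 follows from Minkowski's inequality. In any slot $t>d$, at most $Md$ devices have age at most $d$. For equal weights this gives $J^*(c)^{1/k}\ge N/(2M)$. Now take $\varepsilon=(M/N)^{1/4}$. ∎

## Appendix F: Proof of Theorem 2

Rescale $\varepsilon$ and take $\Lambda=\lceil C'\Gamma\rceil$ for a large absolute constant $C'$. If the constant in the theorem is large enough, then $a\le p\eta\varepsilon/6$ and $\bar J\ge J^*(c((1+9\varepsilon)\cdot))$.

By (1), with $H$ unit exponential,
$$R_n\le\frac{2\kappa}{\varepsilon p\eta}\,\mathbb E\big[He^{H/2}\mathbf 1\{H>\Lambda\}\big]\le\varepsilon .$$
Since $c_n\ge1$ and $2aK_0\le\Lambda/2$, Proposition 1 and (1) give
$$J_{\rm LP}\le(1+7\varepsilon)J^*(\tilde c)\le2\kappa^2e^{\Lambda/2}\bar J.\tag{13}$$
Put
$$Q=\frac{D+4/(p\varepsilon)}{\omega},\qquad \xi=\frac{\varepsilon}{4\kappa QJ_{\rm LP}} .$$
By (13), a large enough $C'$ ensures $M\zeta\le\varepsilon\xi$.

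**The policy.** Time is divided into epochs. Each epoch starts Algorithm 1 with fresh stationary counters and draws an independent geometric variable $G$ of mean $1/\xi$. Let $Z$ be the smaller of $G$ and the index of the first faulty block. Faultiness is known at the start of a block. The epoch ends with block $Z$, in which the assignments are arbitrary. No false registration is ever used, and the epoch lengths are i.i.d.

**One epoch.** Fix a device and couple the epoch with an uninterrupted run. By Lemma 4(c),
$$\mathbb EZ\ge\sum_{j\ge1}(1-\xi)^{j-1}\big(1-(j-1)M\zeta\big)\ge\frac{1-\varepsilon}\xi,\tag{14}$$
$$\mathbb P(Z=j\mid\text{record before block }j)\le2\xi(1-\xi)^{j-1}.\tag{15}$$
Let $d_j$ be the counter in block $j$. Let $I_j$ indicate that there has been no registration before that block. Let $\delta_0$ be the true age at the start of the epoch. During block $j\le Z$, and in the slot just after it, (1) gives
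$$c(\delta)\le c((d_j+1)F)+\kappa\,c(\delta_0)\,c(jB)\,I_j.\tag{16}$$
In the uninterrupted run, the first term has mean $V_n$.

If block $j$ lies in frame $f$, then $I_j=1$ exactly when $d_j\ge f$. The stationary counter $d$ has nonincreasing probabilities and a geometric tail from $D$ on. Hence $\mathbb P(d\ge f)\le(D+1/\bar\sigma)\mathbb P(d=f)$. Since $F/B\le1/\omega$,
$$\kappa\sum_jc(jB)\,\mathbb EI_j\le\kappa\frac FB\sum_f\mathbb P(d\ge f)\,c((f+1)F)\le\kappa QV_n\le\frac{\varepsilon}{4\xi}.\tag{17}$$

Condition on $\delta_0$. By (16), (17) and $Z\le G$, the expected cost of the epoch is at most
$$\frac B\xi\Big(V_n+\frac\varepsilon4c(\delta_0)\Big).$$
By (15)–(17), the starting age $\delta_0'$ of the next epoch satisfies
$$\mathbb E[c(\delta_0')\mid\delta_0]\le2V_n+c(\delta_0)/2 .$$

**All epochs.** Let $n_T$ be the expected number of epochs started by slot $T$. Let $\Sigma_T<\infty$ be the expected sum of $c(\delta_0)$ over them. The last inequality gives $\Sigma_T\le4V_nn_T+2c(1)$. The expected cost up to $T$ is therefore at most $(1+\varepsilon)BV_nn_T/\xi+O(1)$.

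By the elementary renewal theorem, $n_T/T\to1/(B\,\mathbb EZ)$. With (14), this yields
$$J^\pi(c)\le\frac{1+\varepsilon}{1-\varepsilon}J_{\rm LP}.$$
The first inequality in (13) completes the proof. ∎

## Appendix G: Proof of Theorem 3

Take $F_n=B$ for all $n$, $\ell=\beta B$, and $\Lambda=\lceil C_k\ln(1/(\varepsilon(1-\gamma)))\rceil$. Under any policy,
$$c_n(\delta_{n,t})\le c_n(\delta_n+t-1)\le t^kc_n(\delta_n).\tag{18}$$
For $C_k$ large, $\zeta\sum_t\gamma^{t-1}t^{k+1}\le\varepsilon$. Choose a horizon of polynomially many blocks beyond which $\sum_t\gamma^{t-1}t^k\le\varepsilon$.

**A time-dependent LP.** The state of a device in block $j$ is the last block $i<j$ in which it registered, with $i=0$ if there is none. The variables are $\mu_{n,j,i}\ge0$ and $z_{n,j,i}\in\mu_{n,j,i}\mathcal X_n$. They satisfy
$$\mu_{n,1,0}=1,\qquad \mu_{n,j+1,i}=\mu_{n,j,i}-\ell s_n(z_{n,j,i}),\qquad \mu_{n,j+1,j}=\sum_{i<j}\ell s_n(z_{n,j,i}).$$
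We impose (5) separately in each block. In state $i$, slot $t$ is charged $\gamma^{t-1}c_n(A_n(t,i))$, where
$$A_n(t,0)=\delta_n+t-1,\qquad A_n(t,i)=t-1-(i-1)B\quad(i\ge1).$$
Let $\upsilon_{\rm LP}$ be the minimum total charge.

An optimal solution is an admissible plan. Run Algorithm 1 on it, and act arbitrarily after the horizon. The true age is at most $A_n(t,i)$ unless the latest registration is false. By Lemma 4 and (18),
$$\upsilon^\pi(\boldsymbol\delta;c)\le\upsilon_{\rm LP}+2\varepsilon\sum_nc_n(\delta_n).\tag{19}$$

**A feasible solution from any policy $\pi'$.** The constraints now apply at each time, so the device clocks must stay aligned. Divide the slots of $\pi'$ into windows of $W=\lceil\Lambda/(\varepsilon p\eta)\rceil\ge B$ slots, and put $W'=(1+\varepsilon)W$.

For each device and window, expand the slots up to the first delivery, or up to the end of the window if there is none. Pad the result with zero bids to length $W'$. If it is longer than $W'$, cut it at $W'$. By Lemma 2(b), a window is cut with probability at most $e^{-\Lambda}$. Concatenate these pieces after an independent idle period, uniform on $[0,W'/\varepsilon]$.

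By Lemma 2(a), (c), the expected load of all devices, integrated over one window, is at most $W(b(\theta)+\varepsilon^2/4)$. The uniform delay averages this load over an interval of length $W'/\varepsilon$, which meets at most $1+1/\varepsilon$ windows. At every instant, the expected load is therefore at most
$$\frac\varepsilon{W'}\Big(1+\frac1\varepsilon\Big)W\big(b(\theta)+\varepsilon^2/4\big)=b(\theta)+\varepsilon^2/4 .$$

For a given device, let $i_j$ be the last $i<j$ for which $[(i-1)\ell,i\ell)$ contains a delivery, or $0$ if there is none. Let $\tilde x_j$ be $1/\ell$ times the integral of the bid over $[(j-1)\ell,j\ell)$, stopped at the first delivery in that interval. Put
$$\mu_{n,j,i}=\mathbb P(i_j=i),\qquad z_{n,j,i}=\mathbb E\big[\tilde x_j\mathbf 1\{i_j=i\}\big].$$
Lemma 2(a) gives the flow equations, and Jensen's inequality gives the load constraints.

**Its cost.** Put $\rho=(1+\varepsilon)/\beta\le1+9\varepsilon$ and $K=4W/\varepsilon$. Fix $y\in[0,1]$. Pair slot $t$ of the LP with slot $\tau\ge1$ of $\pi'$ when
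$$\rho\tau\le t-K/2-y<\rho(\tau+1).$$
Let $j$ be the block containing $t$, and let $\delta'_{n,\tau}$ be the age under $\pi'$. Suppose that none of the first $t$ windows of device $n$ is cut. We claim that
$$A_n(t,i_j)\le\rho\,\delta'_{n,\tau}+K.\tag{20}$$

If $\pi'$ has made no delivery for this device before $\tau$, then (20) follows from $A_n(t,i_j)\le\delta_n+t-1$. Otherwise its last delivery was in slot $t_0=\tau-\delta'_{n,\tau}$. The window of $t_0$ then contains a delivery at an expanded time $u$ with
$$(1+\varepsilon)(t_0-W)\le u\le(1+\varepsilon)(\tau+W+W/\varepsilon)<\beta(t-B)\le(j-1)\ell .$$
Hence $i_j\ge1$ and $(i_j-1)B\ge\rho(t_0-W)-B$, which gives (20).

At most $K$ initial slots are unpaired, and each costs at most $c_n(\delta_n+K)$. For paired slots, $\gamma^{t-1}\le\gamma^{\tau-1}$. Averaged over $y$, exactly $\rho$ slots are paired with each $\tau$. A cut among the first $t$ windows has probability at most $te^{-\Lambda}$, and the bound in (18) then applies to the charge. Therefore
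$$\upsilon_{\rm LP}\le\rho^{k+1}\upsilon^{\pi'}\big(\boldsymbol\delta;c(\cdot+K)\big)+K\sum_nc_n(\delta_n+K)+\varepsilon\sum_nc_n(\delta_n).$$
Combine this with (19) and $\sum_nc_n(\delta_n)\le\upsilon^*(\boldsymbol\delta;c(\cdot+K))$. Taking the infimum over $\pi'$ and rescaling $\varepsilon$ completes the proof. ∎
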